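# LONG-HORIZON MEAN-VARIANCE PORTFOLIO SELECTION WITH FREQUENT TRADING AND NO RISKLESS ASSET: A STUDENT LIMIT LAW WITH THREE DEGREES OF FREEDOM

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li and Ng solved the multi-period mean-variance problem for a market in which every security is risky. This paper asks how the resulting terminal wealth is distributed. Suppose that returns are independent, identically distributed and square integrable, and that a Lindeberg ratio is small, as it is under frequent trading without jumps. Then long-horizon efficient wealth, after an explicit affine normalization, is approximately Student with three degrees of freedom. This law does not depend on the market parameters, the number of securities or the risk aversion. The error bound is uniform over the efficient frontier and has the best possible order in the Lindeberg ratio. If a fourth-moment ratio is also small, the long-horizon tails are approximated with small relative error at every level. The transition from a nearly riskless asset is located. For independent time-varying returns with vanishing Lindeberg ratios and a frontier slope bounded away from zero and infinity, the Student law is the only possible long-horizon limit, and it is attained exactly when the slope varies slowly.

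**Key Words:** Multi-period portfolio selection, mean-variance formulation, terminal wealth, Student distribution, Berry–Esseen bound, perpetuity.

## 1 Introduction

The formulation of Markowitz [14] judges a portfolio by two moments. Its multi-period version was solved by Li and Ng [12], and its continuous-time version by Zhou and Li [19]. When a riskless asset is traded, much more than two moments of efficient wealth is known. In the Black–Scholes model this wealth is a constant minus a lognormal variable. Van Staden, Dang and Forsyth [17] study its distribution in detail, and Li and Zhou [13] prove a universal lower bound on the probability of reaching the goal.

The main model of [12], however, has no riskless asset. Markets of this kind have been treated further by Leippold, Trojani and Vanini [11], Yao, Li and Chen [18], Černý [4], and Černý, Czichowsky and Kallsen [5]. These works determine policies and frontiers. As far as we are aware, the long-horizon distribution of efficient wealth in such a market has not been asked for.

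The answer turns out to be universal. For independent, identically distributed returns with a small Lindeberg ratio, and for long horizons, the normalized terminal wealth of every efficient policy is close in distribution to a variable $\Theta$ with density

$$f(z)=\frac{2}{\pi(1+z^2)^2}. \tag{1}$$

This is Student's law with three degrees of freedom, scaled to unit variance. The normal law plays no role, even when the returns are normal.

Several ingredients are known. The orthogonal decomposition in Section 2 comes from Hansen and Richard [8]. Černý [4] uses it to write multi-period efficient portfolios as sums of products, and computes their first two moments. Such sums are called perpetuities. Kesten [9] and Goldie [7] proved that they have power tails, with a model-dependent exponent and an implicit constant. The Pearson family, which includes Student's laws, appears in diffusion models in the work of Paulsen [16] on perpetuities and of Cairns [3] on pension funds. Student laws also arise in the ARCH limits of Nelson [15]. In those results the shape parameters vary with the model.

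What is new here is that mean-variance efficiency fixes the shape. We also obtain error bounds in discrete time, a tail approximation that is uniform in the level, and a criterion for convergence in time-varying markets. The proofs draw on the generator approach to Stein's method [2], on concentration inequalities of the kind used in normal approximation [6], and on Goldie's idea of comparing the recursion with its multiplicative part.

Section 2 sets up the model. The two main theorems are stated in Section 3 and derived in Section 4. Section 5 treats a nearly riskless asset, and Section 6 treats time-varying returns. Section 7 contains three examples, and Section 8 concludes.

## 2 Efficient Wealth in a Market of Risky Securities

There are $n+1$ securities, with square-integrable gross returns $\mathbf e_t=(e_t^0,\dots,e_t^n)^\top$ in period $t$. The vectors $\mathbf e_t$ are independent. Until Section 6 they are also identically distributed, and the index $t$ is dropped where possible. Put $\mathbf P_t=(e_t^i-e_t^0)_{i=1}^n$. An investor with initial wealth $x_0>0$ holds amounts $\mathbf u_t$ in securities $1,\dots,n$, so that

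$$x_{t+1}=e_t^0x_t+\mathbf P_t^\top\mathbf u_t,\qquad t=0,\dots,T-1.$$

Define

$$\Omega=E(\mathbf P\mathbf P^\top),\quad \mathbf K=\Omega^{-1}E(e^0\mathbf P),\quad R=e^0-\mathbf P^\top\mathbf K,\quad Q=\mathbf P^\top\Omega^{-1}E(\mathbf P).$$

The three constants of [12] are $A_1=ER$, $A_2=ER^2$ and $B=EQ$. Put $q=A_1/A_2$ and $\rho=A_1^2/A_2$. The following is assumed throughout.

**Assumption (A).** The matrix $Cov(\mathbf e)$ is positive definite, the expected returns are not all equal, and $A_1>0$.

The second condition means $B>0$. The third says that the one-period minimum-variance portfolio has a positive expected gross return.

By [12, Sections 3 and 4], the policy maximizing $E(x_T)-w\,Var(x_T)$ is

$$\mathbf u_t=-\mathbf Kx_t+\Gamma q^{T-1-t}\,\Omega^{-1}E(\mathbf P),\qquad \Gamma=\frac{A_1^Tx_0+1/(2w)}{1-m_T},\qquad m_T=B\sum_{j=0}^{T-1}\rho^j. \tag{2}$$

In the notation of [12], $\Gamma=\gamma^*/2$ and $m_T=2\nu$. The efficient policies correspond to $w\in(0,\infty]$, where $w=\infty$ gives minimum variance. The number $\Gamma=E(x_T)+1/(2w)$ is the target of the auxiliary quadratic problem. In the plane of standard deviation and mean, the frontier has asymptotic slope $S_T=\sqrt{m_T/(1-m_T)}$.

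Let $M=qR$ and $N=1-M-Q$. Since $E(R\mathbf P)=0$, the variables $M,Q,N$ are pairwise orthogonal in $L^2$, and

$$EM=EM^2=\rho,\qquad EQ=EQ^2=B,\qquad EN=EN^2=D:=1-\rho-B. \tag{3}$$

We have $D>0$, since otherwise the payoff $M+Q$ would equal $1$, contrary to (A). Define

$$\delta=B+D=1-\rho,\qquad m=B/\delta,\qquad \sigma=\sqrt{m(1-m)},\qquad S=\sqrt{B/D}.$$

Then $m_T=m(1-\rho^T)$, and $S$ is the limit of the slopes $S_T$. Define further

$$\eta=Q+N=1-M,\qquad \xi=Q/S-SN,\qquad y_t=\frac{x_t}{\Gamma q^{T-t}},\qquad z_t=\frac{y_t-m}{\sigma}.$$

In particular, $x_T=\Gamma(m+\sigma z_T)$.

**Lemma 1** *Under every efficient policy,*

$$y_{t+1}=M_ty_t+Q_t,\qquad z_{t+1}=M_tz_t+\xi_t,\qquad -S<z_0\le\rho^{-T}/S. \tag{4}$$

*Moreover,*

$$E\xi=E\xi\eta=0,\qquad E\eta=E\eta^2=E\xi^2=\delta. \tag{5}$$

**Proof** By (2), $x_{t+1}=R_tx_t+\Gamma q^{T-1-t}Q_t$, which is the first recursion. Subtracting $m$ gives

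$$y_{t+1}-m=M_t(y_t-m)+(1-m)Q_t-mN_t.$$

This is the second recursion, because $(1-m)/\sigma=1/S$ and $m/\sigma=S$. As $w$ runs over $(0,\infty]$, $y_0$ runs over $(0,(1-m_T)\rho^{-T}]$. The right endpoint equals $m+(1-m)\rho^{-T}$, which gives the range of $z_0$. Finally, (5) follows from (3), orthogonality and $B/S=SD$. Q.E.D.

Thus the first two moments of $(\xi,\eta)$ depend on the market only through $\delta$. Since $EM^2<1$, the series

$$Z=\sum_{k\ge0}\xi_kM_0M_1\cdots M_{k-1} \tag{6}$$

converges in $L^2$. Its law is stationary for the recursion for $z_t$. Together with (5), stationarity gives $EZ=0$ and $EZ^2=1$.

## 3 The Limit Law of Terminal Wealth

Write $\langle x\rangle=\sqrt{1+x^2}$ and

$$\bar F(x)=P(\Theta>x)=\frac12-\frac1\pi\Big(\arctan x+\frac{x}{1+x^2}\Big).$$

The size of a one-period shock is measured by $\varepsilon=\sqrt{\xi^2+\eta^2}$ and by the ratios

$$\beta=\frac{E[\varepsilon^2\min(\varepsilon,1)]}{\delta},\qquad \beta_4=\frac{E[\varepsilon^3+\varepsilon^4]}{\delta}.$$

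The Lindeberg ratio $\beta$ is always finite. Since $E[\varepsilon^2;\varepsilon>\sqrt\delta]\ge\delta$, it satisfies $\beta\ge\sqrt\delta$.

If every linear combination of the returns has standardized third absolute moment at most $L$, Minkowski's inequality gives $\beta\le27L\sqrt\delta$. Likewise $\beta_4=O(\sqrt\delta)$ if the kurtoses are bounded. Under frequent trading $\delta$ is asymptotically proportional to the length of a period (Example 1), so $\delta T$ measures the horizon.

**Theorem 1** *Let the returns be independent and identically distributed, and assume (A).*

*(i) For every real $x$,*

$$|P(Z>x)-\bar F(x)|\le\frac{320\,\beta}{1+x^2}.$$

*(ii) There is an absolute constant $\beta_0>0$ such that, if $\beta\le\beta_0$, then for all $T$, all $x_0>0$ and all $w\in(0,\infty]$,*

$$\sup_x\big|P\big(x_T>\Gamma(m+\sigma x)\big)-\bar F(x)\big|\le320\,\beta+3\max(S,1/S)^{1/3}e^{-\delta T/15}.$$

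*In a fixed market with $\beta\le\beta_0$, $z_T$ converges in law to $Z$ as $T\to\infty$, however $x_0$ and $w$ depend on $T$.*

The constants do not involve the number of securities, and they have not been optimized. Example 2 shows that the order $\beta$ cannot be improved.

The theorem gives

$$P(x_T<0)\approx\bar F(S),\qquad P(x_T>\Gamma)\approx\bar F(1/S).$$

Hence the long-horizon probability of ending in debt is set by the slope of the frontier. Greater risk aversion does not lower it.

By (4) and (5), $Ez_T=\rho^Tz_0$ and $Ez_T^2=1+\rho^T(z_0^2-1)$. For bounded $z_0$, our normalization is therefore asymptotically the usual one by mean and standard deviation. The theorem also covers the minimum-variance policy, where this is false. That policy has $E(x_T/\Gamma)=1$, although the limit law of $x_T/\Gamma$ has mean $m<1$.

**Theorem 2** *In the setting of Theorem 1, there are absolute constants $\beta_1>0$ and $C$ with the following property. If $\beta_4\le\beta_1$, the equation $E|M|^\kappa=1$ has a unique root in $[2,4]$, and $|\kappa-3|\le C\beta_4$. For both signs,*

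$$\sup_{x\ge0}\left|\frac{P(\pm Z>x)}{\langle x\rangle^{3-\kappa}\,\bar F(x)}-1\right|\le C\beta_4 .$$

In particular, the upper and lower limits of $x^\kappa P(\pm Z>x)$ as $x\to\infty$ all equal $\frac{2}{3\pi}(1+O(\beta_4))$. No non-lattice condition is needed.

The number three has a simple origin. For small shocks, $p\mapsto\log E|M|^p$ is nearly a parabola through the origin. Optimality forces $EM=EM^2$, which puts the axis of the parabola at $3/2$ and its second root at $3$.

## 4 Derivation of the Limit Law

In this section $C$ and the constants implied by $O(\cdot)$ are absolute. Take $(\xi,\eta)$ independent of $Z$, and put $\Delta=\xi-\eta Z$ and $\hat Z=Z+\Delta$. Then $\hat Z$ has the law of $Z$. By (5) and the Cauchy–Schwarz inequality,

$$E(\Delta\mid Z)=-\delta Z,\qquad E(\Delta^2\mid Z)=\delta\langle Z\rangle^2,\qquad |\Delta|\le\varepsilon\langle Z\rangle. \tag{7}$$

Define

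$$\mathcal Lg(z)=\tfrac12(1+z^2)g''(z)-zg'(z),\qquad H(u)=E[Z;Z>u],$$

$$H_0(u)=E[\Theta;\Theta>u]=\frac1{\pi(1+u^2)}.$$

Direct differentiation gives

$$f\,\mathcal Lg=(H_0\,g')'. \tag{8}$$

The first step bounds the mass that $Z$ can place near a given level.

**Lemma 2** *For real $x$ and $a\ge0$, let $I(x,a)=E[\langle Z\rangle^2;\,|Z-x|\le a\langle Z\rangle]$. If $a\le1/8$ and $\beta\le1/16$, then*

$$I(x,a)\le16(a+2\beta)\langle x\rangle\sup_{|u-x|\le\langle x\rangle/2}H(u). \tag{9}$$

*In all cases,*

$$I(x,a)\le32\,(\min(a,1)+2\beta). \tag{10}$$

**Proof** Let $a\le1/8$ and $\beta\le1/16$. Let $J$ be the closed interval with center $x$ and half-length $2(a+2\beta)\langle x\rangle\le\langle x\rangle/2$. The function $g(z)=\int_J(z-u)_+\,du$ is convex and Lipschitz. By stationarity and (7),

$$E[g(\hat Z)-g(Z)-g'(Z)\Delta]=\delta E[Zg'(Z)]=\delta\int_JH(u)\,du.$$

The integrand on the left is nonnegative, and it equals $\Delta^2/2$ when $Z$ and $\hat Z$ both lie in $J$. This happens whenever $|Z-x|\le a\langle Z\rangle$ and $\varepsilon\le2\beta$, because then $\langle Z\rangle\le2\langle x\rangle$.

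The definition of $\beta$ gives $E[\varepsilon^2;\varepsilon>2\beta]\le\delta/2$. By (7), therefore,

$$E[\Delta^2\mathbf 1_{\varepsilon\le2\beta}\mid Z]\ge\delta\langle Z\rangle^2/2.$$

It follows that $I(x,a)/4\le\int_JH$, which proves (9).

Cantelli's inequality gives

$$H(u)=Cov(Z,\mathbf 1_{Z>u})\le\sqrt{P(Z>u)P(Z\le u)}\le1/\langle u\rangle.$$

Since $\langle u\rangle\ge\langle x\rangle/2$ in the supremum in (9), we obtain (10). If $a>1/8$ or $\beta>1/16$, then (10) follows from $I(x,a)\le2$. Q.E.D.

**Proof of Theorem 1** (i) Fix $x$ and write

$$(\hat Z-x)_+^2=(Z-x)_+^2+2(Z-x)_+\Delta+\Delta^2\mathbf 1_{Z>x}+\mathcal E.$$

The remainder $\mathcal E$ equals $(\hat Z-x)_+^2$ if $Z\le x$, and $-(x-\hat Z)_+^2$ if $Z>x$. In either case,

$$|\mathcal E|\le\varepsilon^2\langle Z\rangle^2\,\mathbf 1\{|Z-x|\le\varepsilon\langle Z\rangle\}.$$

Conditioning on $\varepsilon$ and using (10) with $E\varepsilon^2=2\delta$, we obtain $E|\mathcal E|\le160\beta\delta$.

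Now take expectations in the expansion. Use stationarity, (7) and the identity $1+Z^2-2Z(Z-x)=1+x^2-(Z-x)^2$. With $G(x)=E(Z-x)_+^2$, the result is

$$(1+x^2)P(Z>x)=G(x)+r(x),\qquad |r(x)|\le160\beta. \tag{11}$$

For $G_0(x)=E(\Theta-x)_+^2$, the identity $(1+x^2)\bar F(x)=G_0(x)$ is exact. Indeed, both sides have second derivative $2\bar F$ and vanish at $+\infty$. (This property of Student's law is a case of the result in [1].)

The function $\phi=G-G_0$ tends to zero at $+\infty$. It also does so at $-\infty$, because $Z$ and $\Theta$ have the same first two moments. Its derivative is absolutely continuous, and (11) gives, almost everywhere,

$$\tfrac12(1+x^2)\phi''(x)=(1+x^2)[P(Z>x)-\bar F(x)]=\phi(x)+r(x). \tag{12}$$

If $\max\phi>160\beta$, then $\phi$ is strictly convex near a point where its maximum is attained, which is impossible. The same argument applies to $-\phi$. Hence $|\phi|\le160\beta$. The second equality in (12) holds for every $x$, and it proves (i).

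(ii) For every real $\eta$,

$$|1-\eta|^{1/2}=1-\eta/2-\eta^2/8+O(\eta^2\min(|\eta|,1)).$$

Thus $E|M|^{1/2}=1-5\delta/8+O(\beta\delta)$. Also $\rho^{-1/2}=1+\delta/2+O(\delta^2)$ for small $\delta$, and $\delta\le\beta^2$. For a small enough $\beta_0$, the condition $\beta\le\beta_0$ therefore implies

$$E|M/\rho|^{1/2}\le e^{-\delta/10}. \tag{13}$$

Let $Z_t$ follow the same recursion as $z_t$, starting from an independent copy $Z_0$ of $Z$. Then $Z_T$ has the law of $Z$, and

$$z_T=Z_T+\Pi_T(z_0-Z_0),\qquad \Pi_T=M_0\cdots M_{T-1}. \tag{14}$$

By (4) and (13),

$$E|z_T-Z_T|^{1/2}\le\lambda:=2\max(S,1/S)^{1/2}e^{-\delta T/10}.$$

This proves the convergence in law. It also gives $P(|z_T-Z_T|>\lambda^{2/3})\le\lambda^{2/3}$. By (i) and $f\le2/\pi$, the supremum in (ii) is at most $320\beta+(1+2/\pi)\lambda^{2/3}$. Finally, $(1+2/\pi)2^{2/3}<3$. Q.E.D.

**Proof of Theorem 2** Write $b=\beta_4\ge\beta$, and suppose throughout that $b$ is below a small absolute constant. For $j\in\{0,1\}$, let $k_{j,p}(u)=\operatorname{sgn}(u)^j|u|^p$. The even function will control the sum of the two tails, and the odd one their difference.

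*Step 1: the exponents.* We expand $k_{j,p}(1-\eta)$ by Taylor's formula when $|\eta|\le1/2$, and bound each term separately otherwise. Uniformly in $p\in[2,4]$, this gives

$$Ek_{j,p}(M)=1+\delta\big[\tfrac12p(p-3)+O(b)\big].$$

Hence $Ek_{j,p}(M)=1$ has a root $p=\kappa_j=3+O(b)$, which lies in $(2.9,3.1)$.

The function $p\mapsto E|M|^p$ is convex and is less than $1$ at $p=2$. So $\kappa=\kappa_0$ is the only point of $[2,4]$ where it equals $1$, and it is less than $1$ on $[2,\kappa)$. Since $E|M|^{\kappa_1}\ge1$, we have $\kappa_1\ge\kappa$.

Fix $\alpha\in(2.9,\kappa)$. Minkowski's inequality applied to (6) gives $E|Z|^\alpha<\infty$. Therefore

$$U=\sup_{u>0}u^\alpha P(\langle Z\rangle>u)$$

lies in $[1,\infty)$. Integrating this tail bound yields, for $x\ge1/2$,

$$E\langle Z\rangle^{5/2}\le CU,\quad E[\langle Z\rangle;|Z|\ge x]\le CUx^{1-\alpha},\quad E[\langle Z\rangle^4;|Z|\le x]\le CUx^{4-\alpha}. \tag{15}$$

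*Step 2: a test function.* Fix $j$, and put $p=\kappa_j$ and $k=k_{j,p}$. Fix a smooth even function $\chi$ with values in $[0,1]$ that vanishes on $[-\frac12,\frac12]$ and equals $1$ outside $[-1,1]$. Let $h=\chi k$ and $h_0=\chi k_{j,3}$. We claim that

$$\Lambda(z):=\frac{Eh(Mz+\xi)-h(z)}{\delta}=\mathcal Lh_0(z)+O(b\langle z\rangle^{5/2}). \tag{16}$$

For $|z|\le2$, Taylor's formula and $|h'''(u)|\le C\langle u\rangle$ give $\Lambda=\mathcal Lh+O(b)=\mathcal Lh_0+O(b)$.

Let $|z|>2$. The event $|Mz+\xi|\le1$ forces $\varepsilon>1/3$, so it has probability $O(b\delta)$. We may therefore replace $h$ by $k$ in $\Lambda$, with an error $O(b)$. For all real $v$,

$$k'(1+v)=p+p(p-1)v+O(v^2+|v|^3),\qquad k''(1+v)=p(p-1)+O(|v|+v^2).$$

Expansion about $M$ thus gives

$$k\Big(M+\frac\xi z\Big)=k(M)+[p-p(p-1)\eta]\frac{\xi}{z}+\frac{p(p-1)}{2}\frac{\xi^2}{z^2}+O\Big(\frac{\varepsilon^3+\varepsilon^4}{|z|}\Big).$$

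Multiply by $k(z)$ and take expectations. Since $k$ is multiplicative and $Ek(M)=1$, (5) gives

$$\Lambda(z)=\tfrac12p(p-1)k(z)/z^2+O(b|z|^{p-1}).$$

On the other hand, $\mathcal Lh_0(z)=3k_{j,3}(z)/z^2$. As $p=3+O(b)$, (16) follows.

*Step 3: stationarity at level $x$.* Let $x\ge2$, and put $H_\pm(x)=E[|Z|;\pm Z>x]$. Let $\ell_\pm$ be the tangent lines to $h$ at $\pm x$. Let $g_z$ denote the function $h$, $\ell_+$ or $\ell_-$ according as $|z|\le x$, $z>x$ or $z<-x$. Then $g(z)=g_z(z)$ is continuously differentiable and Lipschitz.

Put $\mathcal E=g(\hat Z)-g_Z(\hat Z)$. By (7), the equation $Eg(\hat Z)=Eg(Z)$ becomes

$$px^{p-1}\big[H_+(x)+(-1)^jH_-(x)\big]=E[\Lambda(Z);|Z|\le x]+E\mathcal E/\delta. \tag{17}$$

We show that

$$E|\mathcal E|\le Cb\delta Ux^{p-\alpha}. \tag{18}$$

First let $\varepsilon\le1/8$. Then $\mathcal E=0$ unless $|Z-x|\le\varepsilon\langle Z\rangle$ or $|Z+x|\le\varepsilon\langle Z\rangle$. In that case $Z$ and $\hat Z$ lie in $[-2x,2x]$. The function $g-g_Z$ vanishes with its derivative at $Z$, and its second derivative is $O(x^{p-2})$ almost everywhere on this interval. Hence $|\mathcal E|\le Cx^{p-2}\varepsilon^2\langle Z\rangle^2$.

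Apply (9) at $\pm x$ with $a=\varepsilon$. The points $u$ in its supremum satisfy $|u|\ge x/3$, so (15) gives

$$H(u)\le E[|Z|;|Z|\ge x/3]\le CUx^{1-\alpha}.$$

The contribution of this case is at most $CUx^{p-\alpha}E[\varepsilon^2(\varepsilon+2\beta)]$, which is within (18).

Now let $\varepsilon>1/8$, so that $|\hat Z|\le9\varepsilon\langle Z\rangle$. If $|Z|\le x$, then

$$|\mathcal E|\le C|\hat Z|^p\mathbf 1_{|\hat Z|>x}\le Cx^{p-4}\varepsilon^4\langle Z\rangle^4.$$

If $|Z|>x$, then

$$|\mathcal E|\le Cx^{p-1}(x+|\hat Z|)\le Cx^{p-1}\varepsilon^3\langle Z\rangle.$$

By (15) and independence, both contributions are within (18).

*Step 4: closing the estimate.* The function $\mathcal Lh_0$ is Lipschitz and vanishes at $0$. Integration by parts and Theorem 1(i), followed by (8), give

$$E[\mathcal Lh_0(Z);|Z|\le x]=\int_{-x}^xf\,\mathcal Lh_0+O(b)=3\big(1+(-1)^j\big)x^2H_0(x)+O(b).$$

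Insert this, (15), (16) and (18) into (17), and divide by $px^{p-1}$, recalling that $p>\alpha$. Adding and subtracting the equations for $j=0$ and $j=1$ yields

$$H_\pm(x)=\frac3\kappa\,x^{3-\kappa}H_0(x)+O(bUx^{1-\alpha}),\qquad x\ge2.$$

Since $P(|Z|>x)\le[H_+(x)+H_-(x)]/x$, it follows that $U\le C(1+bU)$. As $U$ is finite and $b$ is small, $U\le C$, uniformly in $\alpha$. Letting $\alpha$ increase to $\kappa$, we obtain

$$H_\pm(x)=x^{3-\kappa}H_0(x)+O(bx^{1-\kappa}),\qquad x\ge2.$$

By Fubini's theorem,

$$P(\pm Z>x)=\frac{H_\pm(x)}x-\int_x^\infty\frac{H_\pm(u)}{u^2}\,du,$$

and the same formula links $\bar F$ with $H_0$. Furthermore,

$$\int_x^\infty|u^{3-\kappa}-x^{3-\kappa}|\,u^{-4}\,du=O(bx^{-\kappa}).$$

Thus $P(\pm Z>x)=x^{3-\kappa}\bar F(x)+O(bx^{-\kappa})$. This proves the theorem for $x\ge2$, where $\bar F(x)\ge x^{-3}/C$ and $(\langle x\rangle/x)^{3-\kappa}=1+O(b)$. For $0\le x\le2$ it follows from Theorem 1(i). Q.E.D.

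## 5 Markets with a Nearly Riskless Asset

With a riskless asset, $N=0$ and $\rho=1-B$. The relative shortfall from the target is then the pure product $1-x_T/\Gamma=(1-y_0)\Pi_T$, so that

$$E(1-x_T/\Gamma)^k=(1-y_0)^k(1-B)^T,\qquad k=1,2. \tag{19}$$

If $y_0<1$ and all $M_t$ are positive, the target is never exceeded.

A nearly riskless asset corresponds to a large value of $S=\sqrt{B/D}$. The next theorem shows that the distribution turns Student after one third of the time for which the moment formulas (19) remain accurate.

**Theorem 3** *Consider a sequence of markets as in Theorem 1, with horizons $T$, such that*

$$S\to\infty,\qquad \beta\log S\to0,\qquad \delta T/\log S\to\ell\in(0,\infty).$$

*In each market use the efficient policy for which $y_0$ equals a fixed number in $(0,1)$.*

*(i) The ratio of the left side of (19) to its right side tends to $1$ if $\ell<2$, and to infinity if $\ell>2$.*

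*(ii) If $\ell<2/3$, then $z_T\to-\infty$ in probability and $P(x_T>\Gamma)\to0$.*

*(iii) If $\ell>2/3$, then $z_T$ converges in law to $\Theta$ and $P(x_T>\Gamma)\to1/2$.*

**Proof** We have $1-y_{t+1}=M_t(1-y_t)+N_t$. By (3), for $k=1,2$,

$$E(1-y_T)^k=(1-y_0)^k\rho^T+\frac{1-\rho^T}{1+S^2}.$$

Since $\delta\le\beta^2\to0$, we have $\rho^T=S^{-\ell+o(1)}$. Also $\rho^T/(1-B)^T\to1$, because $DT=\delta T/(1+S^2)\to0$. This proves (i).

The probability that $|\eta_t|>1/2$ for some $t<T$ is at most $8\beta\delta T$, which tends to zero. The variables $\log(1-\eta_t)\mathbf 1_{|\eta_t|\le1/2}$ have mean $-\frac32\delta+O(\beta\delta)$ and variance $O(\delta)$. Hence $\Pi_T>0$ with probability tending to one, and Chebyshev's inequality gives

$$\log\Pi_T/\log S\to-3\ell/2\quad\text{in probability}.$$

In (14), $z_0/S\to-(1-y_0)$, while $Z_0$ and $Z_T$ converge in law to $\Theta$ by Theorem 1(i). The term $\Pi_T(z_0-Z_0)$ therefore tends in probability to $-\infty$ if $\ell<2/3$, and to $0$ if $\ell>2/3$. It remains to note that $x_T>\Gamma$ means $z_T>1/S$. Q.E.D.

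For $2/3<\ell<2$, treating the asset as riskless gives asymptotically correct means and variances. It nevertheless assigns vanishing probability to an event whose probability tends to one half.

## 6 Markets with Time-Varying Returns

Let $\mathbf e_0,\mathbf e_1,\dots$ now be independent, each satisfying (A), but not necessarily identically distributed. The one-period quantities of Sections 2 and 3 acquire an index $t$. The policy of [12] is (2) with powers replaced by products and with

$$m_0=0,\qquad m_{t+1}=\rho_tm_t+B_t.$$

As in Lemma 1, the variable $y_t=x_t/(\Gamma q_t\cdots q_{T-1})$ satisfies

$$y_{t+1}-y_t=(1-y_t)Q_t-y_tN_t,\qquad 0<y_0\le1/(\rho_0\cdots\rho_{T-1}). \tag{20}$$

The symbols $m_t$, $\sigma_t=\sqrt{m_t(1-m_t)}$ and $S_t=m_t/\sigma_t$ always refer to the frontier for horizon $t$. Put $s_t=\delta_0+\dots+\delta_{t-1}$. For each $T$ choose any efficient policy, and let

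$$W_T=(x_T/\Gamma-m_T)/\sigma_T.$$

**Theorem 4** *Suppose that $\beta_t\to0$, that $s_t\to\infty$, and that the slopes $S_T$, $T\ge1$, stay in a compact subset of $(0,\infty)$. Then the following are equivalent as $T\to\infty$.*

*(a) $W_T$ converges in law.*

*(b) $W_T$ converges in law to $\Theta$.*

*(c) $\max\{|S_T-S_t|:\ t\le T,\ s_T-s_t\le1\}\to0$.*

**Proof** The numbers $m_t$, $t\ge1$, stay in a compact subset of $(0,1)$. So (c) is equivalent to the same statement with $m$ in place of $S$. Note also that $\delta_t\le\beta_t^2\to0$. Expanding $\xi_t^2+\eta_t^2$ shows that $Q_t^2+N_t^2\le\varepsilon_t^2$.

By (13) and (20), $y_0\Pi_T\to0$ in probability. We may therefore set $y_0=0$ and replace $W_t$ by $\zeta_t=(y_t-m_t)/\sigma_t$. Then $Ey_t=Ey_t^2=m_t$. Put

$$d_t=m_{t+1}-m_t=B_t-\delta_tm_t,$$

so that $|d_t|\le\delta_t$. Clearly (b) implies (a).

*(c) implies (b).* It suffices to consider a subsequence along which $m_T\to m\in(0,1)$. Fix $s>0$, and let $t_0$ be the first index with $s_T-s_{t_0}\le s$. Applying (c) a bounded number of times gives $m_t\to m$ uniformly for $t_0\le t\le T$. Since $B_k=\delta_km_k+d_k$, we have, uniformly in this range,

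$$\sum_{k=t_0}^{t-1}(B_k,D_k)=(m,1-m)(s_t-s_{t_0})+o(1).$$

Consider the partial sums of $(Q_k,N_k)$ from $t_0$ on, indexed by $u=s_t-s_{t_0}$. The condition $\beta_t\to0$ implies Lindeberg's condition. By (3) and the functional central limit theorem, these sums converge in law on $[0,s]$ to

$$\big(mu+\sqrt m\,V^1_u,\ (1-m)u+\sqrt{1-m}\,V^2_u\big),$$

where $V^1$ and $V^2$ are independent Brownian motions.

We use the following case of Kurtz and Protter [10, Theorem 5.4]. Suppose that semimartingales $X^T$ converge in law to $X$ in the Skorohod topology. Suppose that the expected quadratic variations of their martingale parts and the expected total variations of their remaining parts are bounded. Then, for Lipschitz $\varphi$ and a fixed initial value, the solutions of $dY=\varphi(Y_-)\,dX^T$ converge in law to the solution driven by $X$.

Here both expected variations are at most $s$. Thus the recursion (20), restarted from the value $m$ at time $t_0$, converges in law to the solution of

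$$dY=(m-Y)\,du+\sqrt m\,(1-Y)\,dV^1-\sqrt{1-m}\,Y\,dV^2,\qquad Y_0=m.$$

Restarting changes $y_T$ by $(y_{t_0}-m)M_{t_0}\cdots M_{T-1}$, whose second moment is at most $e^{-s}+o(1)$.

The diffusion $(Y-m)/\sqrt{m(1-m)}$ has generator $\mathcal L$. By (8), its scale function is $z+z^3/3$ and its speed density is proportional to $f$. It is therefore positive recurrent, and its law at time $s$ tends to that of $\Theta$. Letting $s\to\infty$ proves (b).

*(a) implies (b) and (c).* Let $g$ be smooth with compact support, and put

$$\Phi(y,m)=g\big((y-m)/\sqrt{m(1-m)}\big).$$

Given $y_t$, the increment in (20) has mean and second moment

$$-\delta_t\sigma_t\zeta_t+d_t,\qquad \delta_t\sigma_t^2(1+\zeta_t^2)+d_t(1-2m_t-2\sigma_t\zeta_t),$$

and its absolute value is at most $2\varepsilon_t\langle y_t\rangle$.

The remainder in the second-order expansion of $\Phi(\cdot,m_t)$ is at most $C_g\varepsilon_t^2\min(\varepsilon_t,1)$, uniformly in $y_t$. For $y_t$ in a large bounded interval this is Taylor's formula. Outside that interval the remainder is bounded, and it vanishes unless $\varepsilon_t$ exceeds a fixed constant.

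The same expansion applies to $\partial_m\Phi$. Replacing $m_t$ by $m_{t+1}$ therefore contributes $d_tE\,\partial_m\Phi(y_t,m_t)+O(\delta_t^2)$. Collecting terms,

$$\begin{aligned}Eg(\zeta_{t+1})-Eg(\zeta_t)={}&\delta_tE\mathcal Lg(\zeta_t)+\frac{(1-2m_t)d_t}{2\sigma_t^2}E[g''(\zeta_t)-\zeta_tg'(\zeta_t)]\\&-\frac{d_t}{\sigma_t}E[\zeta_tg''(\zeta_t)]+o(\delta_t).\end{aligned} \tag{21}$$

Up to $O(\delta_t^2)$, the two fractions are the increments of the bounded sequences $\log\sigma_t$ and $\vartheta_t=2\arcsin\sqrt{m_t}$.

Suppose that $\zeta_t$ converges in law to $\zeta$. On the right side of (21) we may replace $\zeta_t$ by $\zeta$, at a cost of $o(\delta_t)$. Summing over $1\le t<T$ and dividing by $s_T$ gives $E\mathcal Lg(\zeta)=0$ for every $g$. The law $\mu$ of $\zeta$ thus satisfies

$$\tfrac12\big((1+z^2)\mu\big)'+z\mu=\text{constant}$$

in the sense of distributions. The solutions have densities $[c_1+c_2(3z+z^3)]/(1+z^2)^2$, and positivity forces $c_2=0$. This proves (b).

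Finally, choose an odd $g$ with $E[\Theta g''(\Theta)]\ne0$. This is possible because $(zf)''$ is odd and not identically zero. For this $g$, both $E\mathcal Lg(\Theta)$ and $E[g''(\Theta)-\Theta g'(\Theta)]$ vanish. Summing (21) over a window with $s_T-s_t\le1$ gives $\vartheta_T-\vartheta_t\to0$, uniformly over such windows. This is (c). Q.E.D.

Condition (c) restricts only the frontier. The one-period ratios $B_t/D_t$ may oscillate, provided that their effect averages out.

## 7 Illustrative Cases

**Example 1** *Frequent trading.* Let $\mathbf e=\mathbf 1+h\mathbf a+\sqrt h\,\Sigma^{1/2}\mathbf X$. Here $h$ is the length of a period, $\Sigma$ is positive definite, $\mathbf a$ is not a multiple of $\mathbf 1$, and $\mathbf X$ has a fixed law with mean zero and identity covariance.

Let $\theta$ be the asymptotic slope of the static frontier for $(\mathbf a,\Sigma)$, and let $v=1/(\mathbf 1^\top\Sigma^{-1}\mathbf 1)$ be its minimum variance. The numbers $1-B$ and $D$ are the squared $L^2$ distances from $1$ to the spans of $\mathbf P$ and $\mathbf e$. Hence

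$$B=\frac{h\theta^2}{1+h\theta^2},\qquad D=\frac{h}{h+(\mathbf 1+h\mathbf a)^\top\Sigma^{-1}(\mathbf 1+h\mathbf a)}.$$

As $h\to0$, we have $\delta/h\to\theta^2+v$ and $S\to\theta/\sqrt v$. Since $\varepsilon\le C\sqrt\delta\,(1+|\mathbf X|)$, dominated convergence gives $\beta\to0$. The Student limit therefore holds whenever $h\to0$ and $hT\to\infty$, at any relative speed.

For the three securities in Example 1 of [12], $\mathbf a=(0.162,0.246,0.228)^\top$, and their covariance matrix gives $\theta^2\approx0.554$, $v\approx0.01432$ and $S\approx6.22$. In the limit, every efficient policy has

$$x_T/\Gamma\approx0.975+0.157\,\Theta .$$

The probability of ending in debt is about $8.5\times10^{-4}$. A normal law with the same location and variance would put it below $10^{-9}$. These figures concern frequent trading. With $h=1$, as in [12], $\delta\approx0.37$ and Theorem 1 gives no useful bound.

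**Example 2** *The order $\beta$ is sharp.* Every pair $(\xi,\eta)$ satisfying (5) with $0<\delta<1$ comes from a market satisfying (A). Take

$$e^0=1-\eta,\qquad e^1=e^0+(\eta+\xi)/2.$$

Then $\mathbf K=0$, $q=1$, $Q=(\eta+\xi)/2$, $N=(\eta-\xi)/2$ and $S=1$.

Choose $\eta=\delta+\sqrt{\delta(1-\delta)}\,X_1$ and $\xi=\sqrt\delta\,X_2$. Here $X_1$ and $X_2$ are independent, bounded and standardized, $X_1$ is symmetric, and $EX_2^3\ne0$. For small $\delta$ both gross returns are positive, and $\beta$ has the order $\sqrt\delta$.

Fix a smooth, compactly supported $g$ with $Eg'''(\Theta)\ne0$. A fourth-order expansion of $Eg(\hat Z)=Eg(Z)$ gives

$$E\mathcal Lg(Z)=-\tfrac16\sqrt\delta\,E(X_2^3)\,Eg'''(Z)+O(\delta).$$

By Theorem 1, $Eg'''(Z)\to Eg'''(\Theta)$ as $\delta\to0$. By (8), $E\mathcal Lg(\Theta)=0$, so integration by parts gives

$$|E\mathcal Lg(Z)|\le\|(\mathcal Lg)'\|_1\,\sup_x|P(Z>x)-\bar F(x)|.$$

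For small $\delta$, the supremum is therefore at least a constant multiple of $\beta$.

**Example 3** *Small $\delta$ alone is not enough.* Let $X$ have any law with mean zero and variance one. Let $I$ be an independent Bernoulli variable with mean $\delta$. The pair $\eta=I$, $\xi=IX$ satisfies (5), so it comes from a market as in Example 2. The recursion is $z_{t+1}=(1-I_t)z_t+I_tX_t$, and $Z$ has the law of $X$. Rare large jumps can thus produce every standardized stationary law, for every $\delta\in(0,1)$.

## 8 Conclusions

In the model of Li and Ng without a riskless asset, efficiency imposes the moment identities (5) on the wealth recursion. For identically distributed returns with a small Lindeberg ratio, these identities determine the long-horizon distribution of wealth up to an error of sharp order. It is Student's law with three degrees of freedom along the entire efficient frontier. Theorems 2, 3 and 4 describe its tails, its emergence near a riskless asset, and the time-varying markets that lead to it. All the proofs use independence across periods. It remains to determine how serial dependence, such as a stochastic interest rate, moves the tail exponent away from three.
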